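# ON THE SPARSITY OF COMPRESSIVE SPECTRAL SOLUTIONS IN ROUGH MEDIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compressive spectral method adds an $\ell^1$ penalty on the Fourier coefficients to the energy of a periodic elliptic equation. We ask whether the minimizer has finitely many nonzero modes when no grid is imposed. For a bounded, symmetric, uniformly elliptic medium $A$ and an $L^2$ source, we prove that it does if $\hat A(k)=O(|k|^{-2})$, in any dimension and at any contrast. For matrix-valued media the exponent 2 is sharp in every dimension $d\ge2$. In two-phase composites the answer depends on the shape of the interface. For a fixed source and threshold, the spectrum is finite for every ball when $d\ge3$, and for almost every dilate of a strictly convex inclusion when $d\ge2$. For boxes and laminates it can be infinite.

**Key words.** Spectral method, Soft thresholding, Sparse representation, Composite media, Wiener algebra.

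**AMS subject classifications.** 65N35, 35J20, 42B05, 49N60

## 1 Introduction

Sparse spectral methods aim to solve a partial differential equation at a cost set by the number of significant Fourier modes, however fine the grid. Several ways of selecting these modes have been studied. Sparse Fourier transforms are used in [8, 11], and residual-driven adaptivity in [5]. In [15], the coefficients are soft thresholded after every time step. Mackey, Schaeffer, and Osher [13] extended this approach to elliptic and implicit problems by adding the $\ell^1$ norm of the Fourier coefficients to the elliptic energy. Their complexity bounds are expressed through the number of nonzero coefficients, which stays nearly constant under refinement in several experiments with smooth media. No bound on this number is proved there.

In this work we ask whether the penalty itself makes the number finite. For $\ell^1$-regularized least squares with a bounded operator on $\ell^2$, finiteness is well known; see [10, Proposition 3.2] for a general version. There the subgradient is square summable, and it has modulus one on the support. This reasoning fails for a composite material. If the medium jumps, the elliptic operator sends even a trigonometric polynomial to a singular measure. The compact support results for $L^1$ penalties in physical space [3, 4] do not apply either, since they concern local operators, whereas a rough medium couples distant frequencies.

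We prove three results.

- The minimizer is a trigonometric polynomial whenever $\hat A(k)=O(|k|^{-2})$, and its degree obeys a bound that does not involve the dimension (Theorem 3.1). The hypothesis allows discontinuous media when $d\ge2$.
- For each $d\ge2$ and $\beta<2$, finiteness fails for some matrix-valued medium with $\hat A(k)=O(|k|^{-\beta})$, even though the source is a single cosine (Theorem 4.1).
- In two-phase composites, curvature gives finiteness for almost every member of a nested family of interfaces, even when the decay is slower than $|k|^{-2}$ (Theorem 5.1). Flat interfaces can produce infinitely many modes (Theorem 5.4).

We know of no earlier result of these kinds for discontinuous media.

Section 2 sets up the problem. Sections 3, 4, and 5 treat the three results in turn, and Section 6 lists what remains open. The longer technical proofs are collected in the Appendix.

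### 1.1 Notation

- $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries normalized measure, and $\hat w(k)=\int we^{-ik\cdot x}$.
- $A$ – a measurable real symmetric matrix field with eigenvalues in $[\lambda,\Lambda]$, $\lambda>0$. Matrices carry the operator norm. Scalar media are written $a$.
- $Lw=-\mathrm{div}(A\nabla w)$ and $B(v,w)=\int A\nabla v\cdot\nabla w$.
- $f$ – the source, always real, of mean zero, and in $L^2$.
- $\mu>0$ – the threshold.
- $\chi$ – a smooth radial cutoff with values in $[0,1]$, equal to 1 on $|x|\le\frac12$ and compactly supported in $|x|<1$.

## 2 Preliminary

The *compressive solution* $u$ of $Lu=f$ is the minimizer of

$$E(w)=\mu\|\hat w\|_1+\tfrac12B(w,w)-\int fw$$

over real mean-zero $w\in H^1(\mathbb T^d)$. This is the energy of [13, Section 3.1] with the grid removed. It is coercive, lower semicontinuous, and strongly convex, so $u$ exists and is unique. It is characterized by

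$$\widehat{Lu}(k)+\mu p(k)=\hat f(k),\qquad |p(k)|\le1,\qquad p(k)=\frac{\hat u(k)}{|\hat u(k)|}\ \text{ if }\hat u(k)\ne0. \tag{2.1}$$

Hence, for real mean-zero $w\in H^1$ with $\hat w\in\ell^1$,

$$B(u,w)+\mu\sum_kp(k)\overline{\hat w(k)}=\int fw. \tag{2.2}$$

The choice $w=u$ gives

$$\|\nabla u\|_2\le\|f\|_2/\lambda,\qquad \mu\|\hat u\|_1\le\|f\|_2^2/\lambda. \tag{2.3}$$

The problem is homogeneous in $(u,f,\mu)$, and $u=0$ if $\mu\ge\|f\|_2$. Comparison with trigonometric polynomials shows that $u\to u_0:=L^{-1}f$ in $H^1$ as $\mu\to0$.

We call $\{k:\hat u(k)\ne0\}$ the *spectrum* of $u$. To see its numerical meaning, let $u^N$ minimize $E$ over the frequencies $|k|\le N$. This is the Galerkin scheme with the exact Fourier coefficients of $A$. If $u$ has finite spectrum, then $u^N=u$ for all large $N$. In any case $u^N\to u$ in $H^1$, by strong convexity and comparison with the partial sums of $u$. So if the spectrum is infinite, the number of nonzero coefficients of $u^N$ tends to infinity. Thus the sparsity is bounded under refinement exactly when the spectrum is finite.

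We will measure high frequencies by

$$T(r)=\sum_{|k|>r}|\hat u(k)|,\qquad W(R)=\sum_k\min(|k|,R)\,|\hat u(k)|=\int_0^RT(r)\,dr.$$

## 3 Finite Spectrum

### 3.1 The Elliptic Problem

**THEOREM 3.1.** *Suppose $|\hat A(k)|\le M|k|^{-2}$ for $k\ne0$. Then the compressive solution has finite spectrum for every $f$ and $\mu$. More precisely, choose $R_f\ge1$ with $|\hat f(k)|\le\mu/2$ for $|k|>R_f$. Then $\hat u(k)=0$ for*

$$|k|\ge R_f\exp\!\big(C\log^2(2+\|f\|_2/\mu)\big),$$

*where $C$ depends only on $\lambda$, $\Lambda$, and $M$.*

*If $d=1$, the spectrum is finite under the weaker assumption that $\hat a(k)=O(|k|^{-\beta})$ for some $\beta>1$.*

The main step is that smallness of $W$ at one scale terminates the spectrum.

**LEMMA 3.2.** *Let $1\le\beta\le2$ and $|\hat A(k)|\le M|k|^{-\beta}$ for $k\neq0$. Suppose that $|\hat f(k)|\le\mu/2$ for $|k|>R$, and that*

$$MR^{1-\beta}W(R)\le10^{-4}\mu.$$

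*Then $\hat u(k)=0$ for $|k|\ge2R$.*

The proof, given in the Appendix, is an iteration in the manner of De Giorgi [9], carried out over shells of frequencies. The lemma explains the exponent 2: the penalty guarantees $\hat u\in\ell^1$, and hence $W(R)=o(R)$ in every dimension.

*Proof of Theorem 3.1.* We may assume $\|f\|_2=1$ and $\mu<1$. Put $K=2+2\cdot10^4M/(\lambda\mu^2)$ and $J(r)=\sum_{|k|>r}|k|^2|\hat u(k)|^2$. For $r\ge R_f$, split $u=u_1+u_2+u_3$ into the ranges $|k|\le r$, $r<|k|\le Kr$, and $|k|>Kr$. If $l$ is in the first range and $k$ in the third, then $|k-l|\ge|k|/2$. So by (2.3),

$$|B(u_1,u_3)|\le4MK^{-1}\|\hat u\|_1T(Kr)\le\tfrac\mu4T(Kr).$$

Take $w=u_3$ in (2.2) and use $2|B(u_2,u_3)|\le B(u_2,u_2)+B(u_3,u_3)$. This gives the hole-filling inequality

$$\lambda J(Kr)+\tfrac\mu2T(Kr)\le\Lambda\big(J(r)-J(Kr)\big).$$

With $\theta=\Lambda/(\Lambda+\lambda)$, it follows that

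$$J(K^jR_f)\le\lambda^{-2}\theta^j,\qquad T(K^{j+1}R_f)\le2\Lambda\lambda^{-2}\theta^j/\mu.$$

For $R=K^{j+2}R_f$ we have

$$MW(R)/R\le M\|\hat u\|_1/K+MT(R/K).$$

The first term is at most $\frac12 10^{-4}\mu$. So is the second, for some $j\le C\log(2+1/\mu)$. Lemma 3.2 with $\beta=2$ gives the stated bound.

Now let $d=1$ and, without loss of generality, $1<\beta\le2$. Since $\hat a\in\ell^1$ and $a\ge\lambda$, Wiener's lemma shows that $1/a$ has summable Fourier coefficients. By (2.1), the coefficients of $au'$ are $O(1/(1+|k|))$. Convolving, we get $\sum_{|k|\le r}|k||\hat u(k)|=O(\log r)$. Summation over dyadic shells gives $W(R)=O(\log R)$, so Lemma 3.2 applies for large $R$. ∎

### 3.2 Time-Dependent Problems

The modified equation of [13, Section 5] is the $L^2$ gradient flow $\partial_tu\in-\partial E(u)$. Its spectrum becomes finite instantly.

**COROLLARY 3.3.** *Let the medium satisfy either hypothesis of Theorem 3.1, and take real mean-zero initial data in $L^2$. Then the gradient flow has finite spectrum at every positive time. So does every iterate of the implicit scheme*

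$$u^{n+1}=\operatorname*{argmin}_w\ \Big(\tfrac1{2\,dt}\|w-u^n\|_2^2+E(w)\Big).$$

*Proof.* The gradient flow of a proper, convex, lower semicontinuous functional, started in the closure of its domain, lies in the domain of the subdifferential at all positive times [2, Théorème 3.2]. The iterates $u^{n+1}$ lie there as well. If $g\in L^2$ belongs to $\partial E(w)$, then $w$ is the compressive solution with source $f+g$, and Theorem 3.1 applies. ∎

## 4 Sharpness of the Exponent

If $u$ is a trigonometric polynomial, then $\widehat{Lu}(k)\to0$ as soon as $\hat A(k)=o(|k|^{-1})$. This suggests that the critical exponent should be 1. That is correct when $d=1$, by Theorems 3.1 and 5.4(a), and false in every higher dimension.

**THEOREM 4.1.** *Let $d\ge2$ and $\beta<2$. There are a bounded, symmetric, uniformly elliptic $A$ with $\hat A(k)=O(|k|^{-\beta})$ and a source $f=\cos(k_0\cdot x+\theta)$ such that the compressive solution has infinite spectrum for all sufficiently small $\mu$.*

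The obstruction is a solution of infinite energy, of the kind discovered by Serrin [16], on which the penalty is nevertheless finite.

**PROPOSITION 4.2.** *For $d\ge2$ and $\beta<2$, there are a bounded, symmetric, uniformly elliptic $A$ with $\hat A(k)=O(|k|^{-\beta})$ and a real function $z\in W^{1,1}\setminus H^1$ such that $\hat z\in\ell^1$ and the distribution $Lz$ is a smooth function.*

The construction is in the Appendix. Its use of radial stretchings around a Cantor set comes from the nonremovability examples for quasiregular maps [1, 6]; see [12] for recent continuous examples in higher dimensions. The two Fourier conditions are the additional requirement here. We meet them with a smooth, exactly self-similar block whose poles lie on a lattice.

*Proof of Theorem 4.1.* Take $A$ and $z$ from the proposition, with $\int z=0$, and let $g=Lz$. Let $z_0\in H^1$ be the mean-zero solution of $Lz_0=g$. Since $z\ne z_0$, some $f=\cos(k_0\cdot x+\theta)$ with $k_0\ne0$ has $\int f(z-z_0)\ne0$.

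Suppose that $u$ is a trigonometric polynomial. Then $B(u,z)=\int gu$, and $A\nabla u$ is bounded. Apply (2.2) to the Fejér means of $z$, which converge in $W^{1,1}$, to obtain

$$\Big|\int fz-\int gu\Big|\le\mu\|\hat z\|_1.$$

If this held along a sequence $\mu\to0$, we would have $\int fz=\int gu_0=B(z_0,u_0)=\int fz_0$. This contradicts the choice of $f$. ∎

## 5 Two-Phase Composites

### 5.1 Curved Interfaces

A ball has Fourier decay $|k|^{-(d+1)/2}$, so Theorem 3.1 covers it when $d\ge3$. It does not cover a disc, or a general strictly convex body. To treat these we place the interface in a family.

Let $d\ge2$ and $\lambda<\Lambda$. Let $\psi$ be 1-Lipschitz on $\mathbb T^d$, and put

$$D_t=\{\psi<t\},\qquad a_t=\lambda+(\Lambda-\lambda)1_{D_t}.$$

Let $I$ be a compact interval of regular values. By this we mean that each point of $\psi^{-1}(I)$ has a neighborhood on which $\partial_e\psi\ge c$ a.e., for some unit vector $e$ and some $c>0$. For $t\in I$, the set $D_t$ then has a Lipschitz boundary $\Gamma_t$. We write $\nu$ for its outer normal and $\sigma_t$ for its surface measure divided by $(2\pi)^d$. The dilates of a convex body inside the period cell form such a family. Replacing $\psi$ by $-\psi$ exchanges the two phases.

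**THEOREM 5.1.** *Fix $f$ and $\mu$. Let $N(t)$ be the size of the spectrum for the medium $a_t$, and let $Z=\{t\in I:N(t)=\infty\}$.*

*(a) Suppose that $\sigma_t\{\nu=e\}=0$ for every $t\in I$ and every unit vector $e$. Then $Z$ has Lebesgue measure zero.*

*(b) Suppose that $\psi$ is smooth near $\psi^{-1}(I)$ and that each $\Gamma_t$, $t\in I$, has nowhere vanishing Gaussian curvature. Then $Z$ is empty if $d\ge3$ and has Hausdorff dimension at most $\frac12$ if $d=2$. In both cases,*

$$\int_IN(t)^{\frac{d-1}{d+1}}\,dt\le C\,\frac{\|f\|_2^2}{\mu^2}, \tag{5.1}$$

*with $C$ independent of $f$ and $\mu$.*

Part (a) applies to every strictly convex inclusion and needs no rate of Fourier decay. By (5.1), a typical interface in part (b) has $O(\mu^{-2(d+1)/(d-1)})$ nonzero modes.

Let $m(t)$ be the minimum of $E$ for the medium $a_t$. This function is nondecreasing, with values in $[-\|f\|_2^2/(2\lambda),0]$, so it is differentiable almost everywhere. As in Struwe's monotonicity trick [18], we extract an extra estimate at the points of differentiability. The next lemma does this by a comparison related to Savaré's translation method [14].

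**LEMMA 5.2.** *Let $t\in I$, and let $u$ be the compressive solution for $a_t$. For small $h>0$, put $\omega(h)=m(t)-m(t-h)+h\|f\|_2^2$ and $v_h=(1-h^2\Delta)^{-1}u$. Then*

$$\mu T(1/h)\le C\omega(h),\qquad \|\nabla v_h\|_{L^2(\sigma_t)}^2\le C\omega(h)/h,$$

*where $C$ does not depend on $t$, $h$, $f$, or $\mu$.*

Curvature enters through a trace inequality, proved by Tomas's splitting of the surface measure [19].

**LEMMA 5.3.** *Under hypothesis (a) or (b) of Theorem 5.1, for $t\in I$ and $0<\epsilon<1$ there is $C_\epsilon\geq1$ such that*

$$\|w\|_{L^2(\sigma_t)}\le\epsilon\|\hat w\|_1+C_\epsilon\|w\|_2\qquad\text{whenever }\hat w\in\ell^1.$$

*Under (b), one can take $C_\epsilon=C\epsilon^{-2/(d-1)}$ uniformly in $t$, and $\hat a_t(k)=O(|k|^{-(d+1)/2})$.*

Both lemmas are proved in the Appendix.

*Proof of Theorem 5.1.* We may assume $\mu<\|f\|_2$. Let $m$ be differentiable at $t\in I$, and write $a=a_t$, $\sigma=\sigma_t$. By Lemma 5.2,

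$$\Lambda\|\nabla v_h\|_{L^2(\sigma)}\le\tau\quad\text{for small }h,\qquad\tau^2:=C\big(m'(t)+\|f\|_2^2\big),$$

where we take $C\ge1$. Set $\epsilon=\mu/(2\tau)$. For $v\in C^2$ and continuous $w\in H^1$, integration by parts in each phase gives

$$B(v,w)=-\int aw\,\Delta v+(\Lambda-\lambda)\int w\,\partial_\nu v\,d\sigma. \tag{5.2}$$

We first show that $u\in C^2$. Since $\hat u\in\ell^1$, we have $v_h\in C^2$. Put $w=-\Delta v_h$, so that $u=v_h+h^2w$. Then $w$ is allowed in (2.2), and $\hat w(k)$ is a nonnegative multiple of $\hat u(k)$. Therefore

$$B(v_h,w)+h^2B(w,w)+\mu\|\hat w\|_1=\int fw.$$

By (5.2) and Lemma 5.3,

$$\lambda\|w\|_2^2+\tfrac\mu2\|\hat w\|_1\le(\|f\|_2+\tau C_\epsilon)\|w\|_2.$$

Letting $h\to0$, we find that $\sum|k|^2|\hat u(k)|<\infty$ and $\lambda\|\Delta u\|_2\le\|f\|_2+\tau C_\epsilon$. In particular $v_h\to u$ in $C^2$, so $\Lambda\|\nabla u\|_{L^2(\sigma)}\le\tau$.

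Next we count modes. Let $S=-S$ be a subset of the spectrum with $n<\infty$ elements, and take $\hat w=p1_S$ in (2.2). By (5.2) and Lemma 5.3,

$$\mu n\le(\|f\|_2+\Lambda\|\Delta u\|_2)\sqrt n+\tau(\epsilon n+C_\epsilon\sqrt n).$$

Since $\tau\epsilon=\mu/2$ and $S$ is arbitrary,

$$\mu\sqrt{N(t)}\le2(1+\Lambda/\lambda)(\|f\|_2+\tau C_\epsilon)<\infty.$$

This proves (a).

Under (b), the last bound becomes $N(t)^{(d-1)/(d+1)}\le C\tau^2/\mu^2$. The compressive solution depends continuously on $t\in I$, so $N$ is lower semicontinuous and hence measurable. Integrating and using $\int_Im'\le\|f\|_2^2/(2\lambda)$ gives (5.1). If $d\ge3$, then $Z$ is empty by Theorem 3.1.

Finally let $d=2$ and $\frac12<s<1$. If $m(t)-m(t-h)=O(h^s)$, then Lemma 5.2 gives $W(R)=O(R^{1-s})=o(R^{1/2})$. Lemma 3.2 with $\beta=\frac32$ then shows that $t\notin Z$. So for any $K$, each $t\in Z$ is the right endpoint of arbitrarily short intervals $[t-h,t]$ with $Kh^s\le m(t)-m(t-h)$. By the Vitali covering lemma, $Z$ is covered by the fivefold dilates of a disjoint family of these intervals. Hence $\mathcal H^s(Z)\le C\|f\|_2^2/K$ for all $K$, and $\mathcal H^s(Z)=0$. ∎

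### 5.2 Flat Interfaces

The hypothesis on the normals in Theorem 5.1(a) cannot be dropped.

**THEOREM 5.4.** *Let $a=\lambda+(\Lambda-\lambda)1_D$ with $\lambda<\Lambda$.*

*(a) Let $d\ge1$, $D=\{|x_1|<t\}$, and $f=\sin x_1-\cos x_1$. For each compact interval $I\subset(0,\pi/2]$ there is $\mu_0>0$ such that the spectrum is infinite for all $t\in I$ and $\mu<\mu_0$.*

*(b) Let $d\ge2$, and let $D$ be a box with sides parallel to the axes and shorter than $2\pi$. For every $\mu$ there is a bounded source for which the spectrum is infinite.*

The proof is in the Appendix.

## 6 Conclusion

The $\ell^1$ penalty produces a finite spectrum in every uniformly elliptic medium with Fourier decay $|k|^{-2}$, and for $d\ge2$ no smaller exponent suffices. In three dimensions, a spherical inclusion always leads to a Galerkin solution that stops changing under refinement, while a cubical one need not.

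Several questions remain. The media in Theorem 4.1 are anisotropic, with a contrast that depends on $\beta$, and we have not found the critical exponent for scalar media in $d\ge2$. The set $Z$ in Theorem 5.1 may depend on $f$ and $\mu$, and we do not know whether it is empty for discs. We do not claim that the bounds in terms of $\mu$ are optimal. Our results concern a fixed medium with exact Fourier coefficients, so they do not address aliasing or uniformity in the homogenization limit.

## Appendix

**Proof of Lemma 3.2.** Set

$$r_j=(2-2^{-j})R,\qquad h_j=r_{j+1}-r_j=2^{-j-1}R,\qquad T_j=T(r_j).$$

Fix $j$ and let $\phi$ be the Fourier multiplier with symbol $\phi_k=\min(1,(|k|-r_j)_+/h_j)$. Taking $w=\phi^2u$ in (2.2) gives

$$\tfrac\mu2T_{j+1}\le-B(u,\phi^2u).$$

With $v=\nabla u$, the symmetry of $A$ yields a version of the IMS localization formula [7]:

$$B(u,\phi^2u)=B(\phi u,\phi u)+\tfrac12\sum_{k,l}(\phi_k-\phi_l)^2\,\overline{\hat v(k)}\cdot\hat A(k-l)\hat v(l).$$

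For trigonometric polynomials this follows by expanding the square. It extends to $H^1$ because $\hat A\in\ell^2$ and each nonzero term has one index in a fixed finite set. Since $B(\phi u,\phi u)\ge0$,

$$\tfrac\mu2T_{j+1}\le M\sum_{\substack{|k|>r_j,\ |l|<r_{j+1}\\ k\ne l}}(\phi_k-\phi_l)^2\frac{|k|}{|k-l|^\beta}\,|l|\,|\hat u(k)||\hat u(l)|.$$

In this sum put $s=|k-l|$ and $\delta=\max(h_j,r_j-|l|)$. Then

$$|k|\le2R+s,\qquad\max(s,h_j)\ge\delta,\qquad\tfrac13(2R-|l|)\le\delta\le2R.$$

For $0\le\alpha\le2$ we have $(\phi_k-\phi_l)^2s^{-\alpha}\le\min(1,s/h_j)^2s^{-\alpha}\le\delta^{-\alpha}$. Using this with $\alpha=\beta$ and $\alpha=\beta-1$,

$$(\phi_k-\phi_l)^2|k|s^{-\beta}\le4R\delta^{-\beta}\le36R(2R-|l|)^{-\beta}.$$

Divide the range of $l$ into the ball $|l|\le R$ and the shells $r_i<|l|\le r_{i+1}$. This gives

$$\tfrac\mu2T_{j+1}\le36MR^{1-\beta}\,T_j\Big(\sum_{|l|\le R}|l||\hat u(l)|+2R\sum_{i=0}^j4^{i+1}T_i\Big).$$

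Assume inductively that $T_i\le8^{-i}T_0$ for $i\le j$. Then the bracket is at most $16W(R)$, so $T_{j+1}\le0.1152\,T_j\le T_j/8$. Thus $T_j\to0$. Since $r_j<2R$ for all $j$, the lemma follows. ∎

**Proof of Proposition 4.2.** It suffices to treat $d=2$. In higher dimensions we use $A\oplus\mathrm{Id}$ and let both $A$ and $z$ be independent of the remaining variables.

Identify $\mathbb R^2$ with $\mathbb C$. Call a smooth map $F$ *admissible* if, near each point, it is holomorphic or satisfies $\det DF>0$. Define

$$A_F=\det(DF)\,(DF)^{-1}(DF)^{-T}$$

where $\det DF>0$, and $A_F=\mathrm{Id}$ where $F$ is holomorphic. The two definitions agree on their overlap. So $A_F$ is smooth, symmetric, and positive definite, and

$$A_F\nabla\operatorname{Re}F=(\partial_2\operatorname{Im}F,\,-\partial_1\operatorname{Im}F). \tag{A.1}$$

Fix an integer $n\ge2$ with $2-2/n\ge\beta$. For a large integer $K$, set

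$$\ell=K^{-n},\qquad\eta=K^{-1/2},\qquad Y=\{(m_1+im_2)/K:\ m_1,m_2=0,\dots,K-1\}.$$

*Step 1: the block.* We construct an admissible $G$ on $\mathbb C\setminus Y$ such that, for an absolute constant $R_0\ge6$ and some constants $c_b$,

$$G(x)=\frac1x\ \text{ near }\{|x|\ge R_0\},\qquad G(x)=c_b+\frac{\eta\ell}{x-b}\ \text{ for }0<|x-b|\le2R_0\ell,\ b\in Y.$$

Start from $G_0(x)=K^{-2}\sum_{b\in Y}(x-b)^{-1}$ and make three changes.

First, for $|x|\ge3$, the difference $G_0-1/x$ is $O(|x|^{-2})$ and its derivative is $O(|x|^{-3})$, uniformly in $K$. Replace $G_0$ there by $1/x+\chi(x/R_0)(G_0-1/x)$. On $R_0/2\le|x|\le R_0$, the second term has differential $O(R_0^{-3})$. The first term is conformal with derivative at least $R_0^{-2}$ in modulus. So the Jacobian is positive there if $R_0$ is large.

Second, on $|x-b|\le\rho:=K^{-9/8}$, write $G_0=K^{-2}/(x-b)+g_b$ and put $c_b=g_b(b)$. For large $K$ these discs are disjoint, and

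$$|g_b'|\le4K^{-2}\sum_{b'\ne b}|b-b'|^{-2}\le C\log K.$$

Replace $g_b$ by $c_b+(1-\chi((x-b)/\rho))(g_b-c_b)$, whose differential is again $O(\log K)$. The pole term has derivative at least $K^{1/4}$ in modulus, so the Jacobian is positive for large $K$.

Third, for $x-b=re^{i\theta}$ with $r\le\rho/2$, the map now equals $c_b+K^{-2}r^{-1}e^{-i\theta}$. Replace it by $c_b+q(r)e^{-i\theta}$, where $q>0$ is smooth, $q'<0$, and

$$q(r)=K^{-2}/r\ \text{ near }r=\rho/2,\qquad q(r)=\eta\ell/r\ \text{ for }r\le2R_0\ell.$$

Such a $q$ exists for large $K$, since $2R_0\ell<\rho/2$ and $\eta/(2R_0)>2K^{-7/8}$. The Jacobian is $-qq'/r>0$. This completes the construction of $G$.

*Step 2: iteration.* Let $P(x)=(1-\chi(x))/x$, let $\mathcal B=\{|x|<R_0\}$, and let

$$\Omega=\overline{\mathcal B}\setminus\bigcup_{b\in Y}(b+\ell\mathcal B).$$

Define $G_*$ to be $c_b+\eta P((x-b)/\ell)$ on $b+\ell\mathcal B$ and $G$ elsewhere. Then $\Psi=G_*-P$ belongs to $C_c^\infty(\mathcal B)$. The field $\Theta=A_G-\mathrm{Id}$, extended by zero to $Y$, is smooth and supported in $\Omega$.

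Put $Y_0=\{0\}$ and $Y_{j+1}=Y_j+\ell^jY$. The $K^{2j}$ discs $y+\ell^j\overline{\mathcal B}$, $y\in Y_j$, are disjoint, and their unions decrease to a null set $X$. For any function $\Phi$ write $\Phi_j(x)=\sum_{y\in Y_j}\Phi((x-y)/\ell^j)$, and define

$$F=P+\sum_{j\ge0}\eta^j\Psi_j.$$

By induction, $P+\sum_{i<j}\eta^i\Psi_i$ equals a constant plus $\eta^jP((x-y)/\ell^j)$ on each disc of generation $j$. Hence

$$F=\text{const}+\eta^jG\big((x-y)/\ell^j\big)\quad\text{near }y+\ell^j\Omega,\quad y\in Y_j.$$

So $F$ is admissible off $X$, and $A_F=\mathrm{Id}+\sum_j\Theta_j$ there. This field takes its values in the compact set $A_G(\Omega)$. It is therefore bounded and uniformly elliptic.

Since $\eta K^2\ell<1$, we have $F\in W^{1,1}_{\rm loc}$. By (A.1), $\mathrm{div}(A_F\nabla\operatorname{Re}F)=0$ in distributions on the whole plane. On the other hand,

$$\int_{\mathcal B}|\nabla\operatorname{Re}F|^2=\sum_{j\ge0}(\eta K)^{2j}\int_\Omega|\nabla\operatorname{Re}G|^2=\infty.$$

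On $[-\pi,\pi]^2$ define

$$A(x)=A_F(R_0x),\qquad z(x)=\chi(x/3)\operatorname{Re}F(R_0x),$$

and extend periodically. Then $z\in W^{1,1}\setminus H^1$. The distribution $Lz$ vanishes on $|x|<3/2$, and $A$ and $z$ are smooth on $|x|>1$. So $Lz$ is smooth.

*Step 3: Fourier estimates.* Let

$$\kappa(s)=\Big|\sum_{m=0}^{K-1}e^{-ims/K}\Big|,\qquad\Pi_j(s)=\prod_{i=0}^{j-1}\kappa(\ell^is).$$

For $\Phi\in C_c^\infty$, the Fourier transform on $\mathbb R^2$ satisfies

$$|\mathcal F\Phi_j(\xi)|\le C_\Phi\,\ell^{2j}(1+\ell^j|\xi|)^{-4}\,\Pi_j(\xi_1)\Pi_j(\xi_2). \tag{A.2}$$

Take $\Phi=\Theta$ and use $\kappa\le K=\ell^{-1/n}$. For $k\ne0$ this gives

$$|\hat A(k)|\le C\sum_j\ell^{(2-2/n)j}(1+\ell^j|k|)^{-4}\le C|k|^{-(2-2/n)},$$

which is the required decay.

For $z$ we need the average size of $\Pi_j$. We have $\kappa(s)\le CK/(1+\mathrm{dist}(s,2\pi K\mathbb Z))$. So the suprema of $\kappa$ over any $\ell^{-1}$ consecutive unit intervals have sum at most $C_0\ell^{-1}\log K$, with $C_0$ absolute. We claim that

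$$\int_J\Pi_j\le\ell^{-j}(C_0\log K)^j\quad\text{for every interval }J\text{ of length }\ell^{-j}.$$

This is trivial for $j=0$. For $j\ge1$, cut $J$ into $\ell^{-1}$ equal pieces. On each piece, bound $\kappa(\ell^{j-1}s)$ by its supremum and apply the claim to $\Pi_{j-1}$. Summing over the pieces proves the claim for $\Pi_j$.

Now (A.2) gives $\|\mathcal F\Psi_j\|_{L^1}\le C(C_0\log K)^{2j}$. A function $w$ supported in the unit disc satisfies $\|\hat w\|_1\le C\|\mathcal Fw\|_{L^1}$, as one sees by writing $w=\chi(\cdot/3)\,w$. Thus

$$\|\hat z\|_1\le C+C\sum_{j\ge0}\big(K^{-1/2}C_0^2\log^2K\big)^j,$$

which is finite for large $K$. ∎

**Proof of Lemma 5.2.** We use two competitors for the medium $a_{t-h}$. The first is $u$ itself, which gives

$$\tfrac12(\Lambda-\lambda)\int_{D_t\setminus D_{t-h}}|\nabla u|^2\le m(t)-m(t-h). \tag{A.3}$$

The second is the average $w$ of the translates $u(\cdot-y)$ over $|y|\le h$. Then $\hat w(k)=\zeta(hk)\hat u(k)$, where $1-|\zeta(\xi)|\ge c\min(1,|\xi|^2)$. At each point $x$, the average of $|\nabla u(x-y)|^2$ equals $|\nabla w(x)|^2$ plus a nonnegative variance. The integral of this variance is $\|\nabla u\|_2^2-\|\nabla w\|_2^2$. Since $\psi$ is 1-Lipschitz, $\lambda\le a_{t-h}(x)\le a_t(x-y)$ for $|y|\le h$. Therefore

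$$\int a_{t-h}|\nabla w|^2+\lambda\sum_k\big(1-|\zeta(hk)|^2\big)|k|^2|\hat u(k)|^2\le\int a_t|\nabla u|^2.$$

Passing from $u$ to $w$ lowers the penalty by $\mu\sum(1-|\zeta(hk)|)|\hat u(k)|$. It changes the source term by at most $h\|f\|_2\|\nabla u\|_2$. By (2.3),

$$\sum_k\min(1,h^2|k|^2)\big(|k|^2|\hat u(k)|^2+\mu|\hat u(k)|\big)\le C\omega(h).$$

This gives the bound on $T(1/h)$, and also

$$\|\nabla u-\nabla v_h\|_2^2+h^2\|D^2v_h\|_2^2\le C\omega(h). \tag{A.4}$$

Cover $\psi^{-1}(I)$ by finitely many balls on whose doubles $\partial_e\psi\ge c$ for some $e$. In each ball, $\Gamma_t$ is a uniformly Lipschitz graph in the direction $e$. For small $h$, the segments $\{x-se:0<s<h\}$ with $x\in\Gamma_t$ in the ball are disjoint and lie in $D_t\setminus D_{t-h}$. Integrating the one-dimensional trace inequality over these segments gives

$$\int|g|^2\,d\sigma_t\le\frac Ch\int_{D_t\setminus D_{t-h}}|g|^2+Ch\|\nabla g\|_2^2.$$

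Take $g=\nabla v_h$ and apply (A.3) and (A.4). ∎

**Proof of Lemma 5.3.** Write $\sigma=\sigma_t$. For $\rho\ge1$, split $\sigma=\sigma'+\sigma''$, where $\widehat{\sigma'}(k)=\chi(k/\rho)\hat\sigma(k)$. A ball of radius $r$ has $\sigma$-measure at most $Cr^{d-1}$, so $\sigma'$ is a function bounded by $C\rho$. Expanding $|w|^2$ in Fourier series to estimate the other part, we obtain

$$\int|w|^2d\sigma\le C\rho\|w\|_2^2+\sup_{|k|>\rho/2}|\hat\sigma(k)|\;\|\hat w\|_1^2. \tag{A.5}$$

Under (b), we use the stationary phase estimate [17, Chapter VIII]: a smooth density on a compact smooth hypersurface of nonvanishing Gaussian curvature has Fourier transform $O(|k|^{-(d-1)/2})$. It applies, uniformly in $t\in I$, to $\sigma$ and to $\nu\sigma=-\nabla1_{D_t}$. The second case gives the decay of $\hat a_t$. The first allows us to take $\rho=C\epsilon^{-4/(d-1)}$ in (A.5).

Under (a), it suffices to show that $\hat\sigma(k)\to0$. Any sequence $|k_n|\to\infty$ has a subsequence along which $k_n/|k_n|\to e$ and $e^{-ik_n\cdot x}$ converges weakly in $L^2(\sigma)$ to some $g$. Since $\nu\sigma$ is a gradient, $\widehat{\nu\sigma}(k_n+l)$ is parallel to $k_n+l$. In the limit, $\widehat{g\nu\sigma}(l)$ is parallel to $e$ for every $l\in\mathbb Z^d$. So $g\nu$ is parallel to $e$ almost everywhere, and the hypothesis forces $g=0$. Hence $\hat\sigma(k_n)\to\int g\,d\sigma=0$. ∎

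**Proof of Theorem 5.4.** (a) By uniqueness and translation invariance, $u$ depends only on $x_1$, so we take $d=1$. Suppose that $u$ is a trigonometric polynomial. Then

$$\widehat{Lu}(k)=\frac{\Lambda-\lambda}{2\pi}\big(u'(t)e^{-ikt}-u'(-t)e^{ikt}\big)+o(1),$$

while $|\widehat{Lu}(k)|\le\mu$ for $|k|>1$. Since $e^{2it}\ne1$, averaging the square over $k$ gives

$$u'(t)^2+u'(-t)^2\le\Big(\frac{2\pi\mu}{\Lambda-\lambda}\Big)^2.$$

Take $w=u'$ in (2.2). The penalty term is $-i\mu\sum k|\hat u(k)|=0$, and we are left with the Rellich identity

$$\int fu'=\int au'u''=\frac{\Lambda-\lambda}{4\pi}\big(u'(t)^2-u'(-t)^2\big)=O(\mu^2).$$

By (2.1) and $\sum k^{-2}<\infty$, we also have $\|u'-u_0'\|_2\le C\mu$. Thus $\int fu_0'=O(\mu)$ for $\mu\le1$, uniformly in $t$.

The unpenalized flux is $au_0'=\sin x+\cos x+c$, and the condition $\int u_0'=0$ gives $c>0$. Direct integration yields

$$\int fu_0'=\frac1\pi\Big(\frac1\lambda-\frac1\Lambda\Big)\sin t\,(\cos t+c).$$

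This is continuous and positive on $I$, which is a contradiction for small $\mu$.

(b) After a translation, $D=(0,s)\times Q$, with coordinates $x=(x_1,x')$. We have $\sup_{k'\ne0}|\hat1_Q(k')|<|Q|$. Choose $\epsilon>0$ so small that $\mu:=|Q|-\lambda\epsilon$ exceeds this supremum. By homogeneity, it is enough to treat this value of $\mu$.

Let

$$u(x)=U(x_1)=\epsilon\sum_{n\ne0}n^{-2}e^{inx_1}+V(x_1),$$

where $V$ is a real mean-zero trigonometric polynomial chosen so that $U'(s)=0$ and $(\Lambda-\lambda)U'(0+)=2\pi$. Then

$$Lu=-\lambda U''-(\Lambda-\lambda)1_Q(x')\big(1_{(0,s)}U'\big)'=-\gamma+\text{a bounded function},$$

where $\gamma=2\pi\delta(x_1)\,(1_Q(x')-\lambda\epsilon)$. We have $\hat\gamma(n,0)=\mu$ for all $n$, and $|\hat\gamma|\le\mu$ everywhere. Also $\hat u(n,0)>0$ for all but finitely many $n$. So changing finitely many terms of $\hat\gamma/\mu$ produces a sequence $p$ with $p(0)=0$ and $p(-k)=\overline{p(k)}$ that satisfies the last two conditions in (2.1). Define $f$ by the first condition. It differs from $Lu+\gamma$ by a trigonometric polynomial, so it is bounded. Its compressive solution is $u$, which has infinite spectrum. ∎
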